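# Stationary Points of the Distance between Normal Matrices with Generic Specified Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frobenius distance from a normal $n\times n$ matrix to the orthogonal or unitary orbit of another is considered. For generic spectra, all stationary points are determined. They form finitely many nondegenerate tori, attached to certain real algebraic space curves through the two spectra. The largest dimension of these tori is $\frac{\sqrt2}{3}n^{3/2}+O(n)$ for real matrices and $\frac{2\sqrt2}{3}n^{3/2}+O(n)$ for complex matrices, although the evident symmetries account for at most $2n$ dimensions. For complex matrices with generic spectra, the tori satisfy an exact counting formula which replaces the count $n!$ known for Hermitian matrices.

## 1 Introduction

A square matrix is normal when it has an orthonormal basis of complex eigenvectors. The normal matrices with a given spectrum make up one unitary similarity orbit. The real ones among them, if there are any, make up one orthogonal similarity orbit. Fitting such a matrix to data is thus an optimization problem on a compact group, and the possible limits of a descent flow are the solutions of the following problem.

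**Problem A** Let $A$ and $\Lambda$ be normal $n\times n$ matrices. Either let both be real and $G=O(n)$ (the *real case*), or let $G=U(n)$ (the *complex case*). Find all stationary points on $G$ of

$$F(Q):=\tfrac12\|Q^*\Lambda Q-A\|^2, \tag{1}$$

where the norm is the Frobenius norm.

Put $X:=Q^*\Lambda Q$. For symmetric matrices with simple spectra, the stationary $X$ are the $n!$ matrices of the orbit that commute with $A$ [4, 6]. Multiple eigenvalues are treated in [3]. In the complex case the Wielandt-Hoffman theorem [10] places a global minimum at a commuting $X$, but it does not describe the other stationary points.

Chu [5] studied the real case and classified the stationary points when one of the two matrices is symmetric. When both have nonreal eigenvalues (his Case 5), he obtained only sufficient conditions. He also found a $3\times3$ example in which the descent flow has several limits, at a distance exceeding the Wielandt-Hoffman bound. He left the identification of all stationary points open.

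In this paper we solve Problem A, in both cases, for all spectra outside a proper algebraic set. The eigenvalues of $A$ and $\Lambda$ are placed in two planes of projective 3-space. Each stationary point determines a smooth curve of degree $n$ through these $2n$ points. We say exactly which curves occur, and we show that the stationary points with a given curve form a compact abelian group of explicit dimension (Theorem 4.1).

Two applications follow, both for generic spectra. Theorem 5.1 shows that the dimension can have order $n^{3/2}$ on open sets of spectra, and gives the sharp constant. Theorems 6.1 and 6.2 concern the complex case only. They bound the Morse index in terms of a braid of eigenvalues and give an exact weighted count of all stationary tori. We do not determine which torus carries the global minimum in the real case.

Our approach draws on several sources. The passage from matrix polynomials to line bundles is classical [1]. Tori of Hermitian representations of plane curves are due to Vinnikov [17], and the existence of definite representations of space curves with real fibers is proved in [12, 14]. Commuting matrix polynomials are related to normal bundles in [2]. The role of the condition $H^0(N(-2))=0$ for curves through general points, and the genus range $n^{3/2}$, go back to [8, 13]. Signed counts of real space curves originate with Welschinger [18]. The principle that nodal degenerations obey a skein relation is due to Ekholm and Shende [7]; see also [15]. What is new here is the solution of Problem A by these objects, the comparison with the Hessian of $F$, and the explicit value of the count.

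## 2 Preliminaries

We assume throughout that $A$ has distinct eigenvalues $\mu_j$ and that $\Lambda$ has distinct eigenvalues $\lambda_j$. We fix orthonormal eigenvectors of both matrices and regard $c=(\mu,\lambda)$ as a parameter in a set $\mathcal P$. In the complex case $\mathcal P$ is open and connected in $\mathbb R^{4n}$. In the real case we give conjugate eigenvalues conjugate eigenvectors and fix the number of real eigenvalues of each matrix. The sum of these two numbers is denoted by $r$, and $\mathcal P$ is open in $\mathbb R^{2n}$. *Generic* means outside a proper algebraic subset of $\mathcal P$.

Let $\mathfrak g$ be the Lie algebra of $G$, and let $\langle Y,Z\rangle:=\operatorname{tr}(YZ^*)$. Write

$$A+itX=P(t)+iR(t),\qquad P=P_0+tP_1,\quad R=R_0+tR_1, \tag{2}$$

with Hermitian coefficients. Since $A$ and $X$ are normal,

$$[P,R]=t\Gamma,\qquad \Gamma:=[P_0,R_1]+[P_1,R_0]. \tag{3}$$

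Up to a constant, $F=-\operatorname{tr}(P_0R_1-R_0P_1)$. For $K\in\mathfrak g$ we therefore have

$$F'(Q)QK=\langle\Gamma,K\rangle,\qquad \Gamma'(Q)QK=\mathcal HK:=[P_0,[R_1,K]]-[R_0,[P_1,K]]. \tag{4}$$

At a stationary point, $\mathcal H$ restricted to $\mathfrak g$ is the Hessian. From (3) and (4) we obtain

**Lemma 2.1** *The matrix $Q$ is stationary if and only if $A+itX$ is normal for every real $t$.*

Let $Q$ be stationary. Its *spectral curve* is the set $C$ of points $(s:t:x:y)\in\mathbb P^3$ such that $(x,y)$ is a joint eigenvalue of $sP_0+tP_1$ and $sR_0+tR_1$. We usually set $s=1$. The set $C$ has no isolated points, because $\mathbb C[t]^n$ is torsion-free over $\mathbb C[t]$. It has the following properties.

1. It is a reduced curve of degree $n$, possibly reducible, which misses the line $s=t=0$.
2. It contains the $2n$ points
$$(1:0:\operatorname{Re}\mu_j:\operatorname{Im}\mu_j),\qquad (0:1:-\operatorname{Im}\lambda_j:\operatorname{Re}\lambda_j). \tag{5}$$
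3. In the real case it is invariant under $\iota(s:t:x:y):=(s:-t:x:-y)$.
4. Every point of $C$ with $(s:t)$ real is real.

Property 3 holds because $P(t)^T=P(-t)$ and $R(t)^T=-R(-t)$. We call any curve with these four properties *admissible*. The word *invariant* will refer to $\iota$ in the real case, and is to be ignored in the complex case.

Let $f:\tilde C\to\mathbb P^3$ be the normalization of a curve with properties 1 and 2. The map $\pi=(s:t)$ has degree $n$. Hence $C$ is smooth and $\pi$ is unramified along the divisor $D=D_0+D_\infty$ of the points (5). Let $N:=f^*T_{\mathbb P^3}/T_{\tilde C}$ be the normal sheaf, so that $N(-D)\cong N(-2)$.

If $C$ is admissible, then $\pi$ is unramified over the whole real circle, since a Puiseux series that is real on both sides of its center is a power series. Let $C^+\subset\tilde C$ be the part over the closed upper half plane, and let $b=b(C)$ be the degree of the ramification divisor on $C^+$. If the components of $\tilde C$ have genera $g_i$, the Riemann-Hurwitz formula gives

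$$b=n+\sum_i(g_i-1),\qquad \chi(C^+)=n-b. \tag{6}$$

We next consider first order deformations. A pair $(\dot P,\dot R)$ of matrix functions of $t$ is a *cocycle* if $[\dot P,R]+[P,\dot R]=0$. The pairs $\partial Y:=([P,Y],[R,Y])$ are *coboundaries*. A cocycle moves a simple joint eigenvalue, with spectral projection $E$, at the velocity

$$\nu=(\dot x,\dot y)=(\operatorname{tr}E\dot P,\ \operatorname{tr}E\dot R).$$

This normal field vanishes for coboundaries.

Let $\Phi$ be the list of coefficients, in $t$ and $\theta$, of $\operatorname{tr}(P+\theta R)^m$ for $1\le m\le n$. At stationary points $\Phi$ and $C$ determine each other. Along a cocycle the derivative of this trace is $m\sum_j(x_j+\theta y_j)^{m-1}(\dot x_j+\theta\dot y_j)$. Hence $\dot\Phi=0$ if and only if $\nu=0$.

For a constant matrix $K$, put

$$\kappa_K:=t([P_1,K],[R_1,K])=\partial K-([P_0,K],[R_0,K]). \tag{7}$$

For this pair, $[\dot P,R]+[P,\dot R]=t\mathcal HK$. So $\kappa_K$ is a cocycle exactly when $\mathcal HK=0$. The two expressions in (7) show that its normal field $\nu_K$ vanishes on $D_0$ and on $D_\infty$. If $K\in\mathfrak g$, transposition shows that $\nu_K$ is invariant.

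Let $\mathcal K$ be the complex span of the coefficients, in $t$, of all polynomials in $P(t)$ and $R(t)$. It is also spanned by the values of these polynomials at points $t_1$, and any finite set of points may be avoided. If $K$ commutes with $P(t_1)$ and $R(t_1)$, then

$$(t-t_1)\kappa_K=t\,\partial K. \tag{8}$$

Thus $\mathcal HK=0$ and $\nu_K=0$ for every $K\in\mathcal K$.

These null directions come from symmetries. For arbitrary $Q\in G$, real $\theta$ and $m\ge0$, let $H$ be a coefficient of $(P(t)+\theta R(t))^m$. Let $K$ be $iH$ in the complex case, and the entrywise real part of $iH$ in the real case. We call $\dot Q=QK$ a *hidden flow*.

**Lemma 2.2** *The hidden flows preserve $F$, the stationary set, and the spectral curve of each stationary point. At a stationary point their directions span $\mathcal K\cap\mathfrak g$.*

(pf): Since $t\Gamma=[P+\theta R,R]$, we have $\operatorname{tr}\Gamma(P+\theta R)^m=0$. In the real case $\Gamma$ is real. In both cases, therefore, $\langle\Gamma,K\rangle=0$, and the flows preserve $F$ and its stationary set. When $P$ and $R$ commute, the Hermitian matrices $H$ span $\mathcal K$. In the real case $\mathcal K$ is closed under entrywise conjugation. This proves the last assertion. The curve is preserved because $\nu_K=0$ on $\mathcal K$. ∎

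We call an admissible curve *nodal* if it has exactly one singular point, and this is a real point with two smooth branches having distinct tangents. Let $t_0$ be its $t$-coordinate. By Rellich's theorem [11], a Hermitian pencil has an orthonormal basis of eigenvectors analytic on the real line. Applied to $P+\theta R$ for a general real $\theta$, this diagonalizes $P$ and $R$ near $t_0$. Let $v_1,v_2$ be the eigenvectors of the two branches at $t_0$, and put $\mathcal Z:=\operatorname{span}\{v_1v_2^*,v_2v_1^*\}$. For a smooth curve put $\mathcal Z:=0$.

**Lemma 2.3** *Suppose the spectral curve is smooth or nodal. Then the normal field of a cocycle of degree at most one in $t$ belongs to $H^0(N)$, and*

$$\{K:\mathcal HK=0,\ \nu_K=0\}=\mathcal K\oplus\mathcal Z. \tag{9}$$

(pf): We first work with convergent power series at one value of $t$, exchanging $s$ and $t$ at infinity. The pair $P,R$ splits into blocks, one for each point of $C$ in the fiber. Between different blocks, one of the operators $[P,\cdot]$, $[R,\cdot]$ is invertible. There every cocycle is a coboundary and $\partial$ is injective.

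At a smooth point, after interchanging $x$ and $y$ if necessary, $C$ has equations $\phi(t,x)=0$, $y=\psi(t,x)$, polynomial in $x$ with $\phi$ monic. The block is a torsion-free, hence free, module of rank one over the local ring. We may therefore take $P$ to be the companion matrix of $\phi$, and $R=\psi(t,P)$. Only polynomials in $P$ commute with $P$. In a cocycle, $\dot R$ consequently differs from the derivative of $\psi(t,P)$ along $\dot P$ by a polynomial $\dot\psi(t,P)$. Moreover, $\dot P$ has the form $[P,Y]$ exactly when the variation $\dot\phi$ of the characteristic polynomial vanishes. So cocycles modulo coboundaries are the pairs $(\dot\phi,\dot\psi)$ modulo $\phi$, that is, the local sections of $N$.

At the node, diagonalize the block. The diagonal entries of a cocycle give its normal field. Let $\Delta x,\Delta y$ be the differences between the two branches. The $(1,2)$ entries satisfy $\dot P_{12}\Delta y=\dot R_{12}\Delta x$, and the coboundaries are the multiples of $(\Delta x,\Delta y)$, which has a simple zero. This leaves one additional class, detected by the value at $t_0$. The $(2,1)$ entries give one more.

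For $K\in\mathcal Z$, (8) gives $\mathcal HK=0$ and $\nu_K=0$. For $K=v_1v_2^*$, the $(1,2)$ entry of $\kappa_K(t_0)$ is $t_0(\Delta x',\Delta y')\ne0$, and the $(2,1)$ entry is zero. Thus $\mathcal Z$ maps isomorphically onto the additional classes. The space $\mathcal K$ maps to zero, by (8) with $t_1\ne t_0$. This proves that the sum in (9) is direct and is contained in the left side.

Now let $K$ belong to the left side. After subtracting an element of $\mathcal Z$, we may assume that $\kappa_K$ is locally a coboundary everywhere. The classes have no torsion at $0$ or $\infty$. By (7) there are therefore matrix polynomials $Y_1,Y_2$ with

$$([P_1,K],[R_1,K])=\partial Y_1(t),\qquad ([P_0,K],[R_0,K])=\partial\big(t^{-1}Y_2(t^{-1})\big).$$

Then $K-tY_1(t)-t^{-1}Y_2(t^{-1})$ commutes with $P$ and $R$. If $C$ is smooth, the local description places it in $\mathbb C[t,t^{-1},P,R]$. If $C$ is nodal, this algebra has codimension one in the commutant, and we reach it by subtracting a commuting polynomial divisible by $t$. In either event the constant term $K$ lies in $\mathcal K$. ∎

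## 3 Curves through the Two Spectra

Let $\mathcal P_{\mathbb C}$ be the complexification of $\mathcal P$. It is obtained by moving the points (5) to complex positions in their planes, keeping them distinct and invariant as a set. The pairs $(c,C)$ with properties 1–3 form a constructible subset of the product of $\mathcal P_{\mathbb C}$ and a Chow variety. By generic smoothness and Noetherian induction, this set is a finite union of smooth strata on each of which

- the curves have a simultaneous normalization,
- the pairs $p\ne q$ with $f(p)=f(q)$ persist in smooth families, and
- the projection to $\mathcal P_{\mathbb C}$ has constant rank.

Let $\Sigma_j$ be the Zariski closure of the images of those strata on which the projection has corank at least $j$. Then $\Sigma_j\cap\mathcal P$ has real codimension at least $j$.

The tangent space of a stratum at $(c,C)$ gives a space $\mathcal T$ of invariant sections of $N$. It has two properties.

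(a) If $c\notin\Sigma_{j+1}$, the restriction of $\mathcal T$ to $D$ has codimension at most $j$ in the invariant part of $N|_D$.

(b) If $f(p)=f(q)$ and the covector $\eta$ annihilates the tangents of both branches, then $\eta(\nu(p))-\eta(\nu(q))=0$ for all $\nu\in\mathcal T$.

Let $\Omega$ be the canonical sheaf of $\tilde C$. We use Serre duality in the following form. For a finite set $E$ at which $N$ is locally free, a functional on $N|_E$ annihilates $H^0(N)$ if and only if it is the residue of an element of $\operatorname{Hom}(N,\Omega(E))$. We also note that the Riemann-Roch theorem gives

$$\chi(N)=4n,\qquad \chi(N(-D))=0. \tag{10}$$

**Lemma 3.1** *Suppose $c\notin\Sigma_1$. Then every admissible curve is smooth, $N(-D)$ has no nonzero invariant section, and $H^1(N(-1))=0$.*

(pf): Let $V$ be the invariant part of $\operatorname{Hom}(N,\Omega(D))$. By (a) and the residue theorem, the elements of $V$ have no poles. The functions $x/s$ and $y/t$ are invariant and have at most simple poles, all on $D$. Multiplication by them therefore maps $V$ into itself. If $V\ne0$, they have a common eigenvector $\xi$. Both functions are constant on any component where $\xi\neq0$, so that component is a line. But on a line $N=\mathcal O(1)^2$ and $\operatorname{Hom}(N,\Omega(D))=0$. Hence $V=0$.

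An invariant element of $\operatorname{Hom}(N,\Omega(D_0))$ lies in $V$. An anti-invariant one lies in $V$ after multiplication by $t/s$. Thus this space is zero, and $H^1(N(-1))=0$.

By duality, $H^1(N(-D))$ has no invariant part. In the real case the fixed points of $\iota$ lie on $D$, and at each of them $\iota$ has trace zero on the fiber of $N$. The holomorphic Lefschetz formula and (10) show that the invariant part of the Euler characteristic of $N(-D)$ is zero. In both cases, then, $N(-D)$ has no invariant sections. A zero of $df$ would produce an invariant torsion section, so $f$ is an immersion. By (a), $\mathcal T$ is now the entire invariant part of $H^0(N)$.

Suppose $f(p)=f(q)$ with $p\ne q$. Choose $\eta\ne0$ as in (b). Symmetrizing and applying duality, we obtain an invariant $\xi$ with simple poles exactly at $p$, $q$ and, in the real case, $\iota p$, $\iota q$. At all these points $x/s$ and $y/t$ take the same values, say $\alpha$ and $\alpha'$. Hence $(x/s-\alpha)\xi$ and $(y/t-\alpha')\xi$ belong to $V=0$. Both branches must then lie on the line $x=\alpha s$, $y=\alpha't$. This is impossible for the normalization of a reduced curve. So $f$ is an embedding. ∎

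The next lemma is needed only in Section 6.

**Lemma 3.2** *In the complex case, suppose $c\notin\Sigma_2$. Then every admissible curve is smooth or nodal, and $H^1(N(-1))=H^0(N(-2D))=0$.*

(pf): Put $V_j:=\operatorname{Hom}(N,\Omega(j))$. Taking residues on $D$ and using (a), we find $\dim V_2\le\dim V_0+1$. If $V_j\ne0$, then $\dim V_{j+1}>\dim V_j$, since otherwise multiplication by $t/s$ would have an eigenvector. It follows that $V_0=V_1=0$ and $\dim V_2\le1$.

By (10), $h^0(N(-D))\le1$. The zeros of $df$ are nonreal and come in conjugate pairs, and each contributes a torsion section. So there are none. A nonzero section of $N(-2D)$, multiplied by $1$ and by $t/s$, would also give two independent sections of $N(-D)$. So $H^0(N(-2D))=0$.

Now $h^0(N)=4n$, and $\mathcal T$ has codimension at most one in $H^0(N)$. Suppose that (b) supplies two functionals which are linearly independent as functionals on the fibers of $N$. A nontrivial combination of them annihilates $H^0(N)$. It is the residue of some $\xi$ whose poles are simple and lie over at most two points of $C$. For every linear form $\ell$ vanishing at those points, $\ell\xi\in V_1=0$. If there is only one point, this forces $\xi=0$. If there are two, it places two branches through one point on the line joining them. Both are impossible.

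Hence there is at most one pair $\{p,q\}$, and for it $\eta$ is unique up to a factor. The singular point is then a node, and it is real because it is unique. ∎

## 4 Classification of the Stationary Points

For an admissible curve $C$, let $\mathcal S(C)\subset G$ be the set of stationary points with spectral curve $C$. Put

$$\mathbb T(C):=H^1(C^+,D;U(1)).$$

This is the group of flat unitary line bundles on $C^+$ with a unit vector chosen at each point of $D$. Every component of $C^+$ meets $D$ and has nonempty boundary. Hence $\mathbb T(C)$ is a torus of dimension $2n-\chi(C^+)=n+b$. In the real case, let $\rho$ be $\iota$ followed by complex conjugation. It is a reflection of $C^+$.

**Lemma 4.1** *Let $C$ be admissible, and smooth or nodal. In the complex case $\mathcal S(C)$ is homeomorphic to $\mathbb T(C)$. In the real case it is homeomorphic to the subgroup fixed by $\gamma\mapsto\overline{\rho^*\gamma}$, which has dimension $\frac12(n+b)-\frac r4$.*

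(pf): Consider the complex case, and let $Q\in\mathcal S(C)$. The action of $P$ and $R$ makes the trivial bundle $\mathcal O^n$ on $\mathbb P^1$ the direct image of a line bundle $L$ on $\tilde C$. At a node this uses Rellich's theorem. Let $L^\dagger$ be the bundle obtained from $L$ by complex conjugation of the curve and of the fibers. Let $\mathcal R=\mathcal R_++\mathcal R_-$ be the ramification divisor, with $\mathcal R_+$ in $C^+$.

The pairing $v(\bar t)^*u(t)$ on $\mathcal O^n$ is perfect, and $P,R$ are self-adjoint for it. By duality for the finite map $\pi$, it is the sum over the fibers of a unique isomorphism

$$h:L\otimes L^\dagger\to\mathcal O(\mathcal R),$$

which is positive at real points. The fixed eigenvectors of $A$, and the images under $Q^*$ of those of $\Lambda$, give unit vectors in the fibers of $L$ over $D$.

Conversely, let such $L$, $h$ and unit vectors be given. Summing $h$ over the fibers gives a perfect pairing on $\pi_*L$, so $\deg\pi_*L=0$. The pairing of a global section with itself is constant. By positivity, a nonzero section cannot vanish on a real fiber. Thus $H^0(\pi_*L(-1))=0$, and $\pi_*L$ is trivial.

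Multiplication by $x$ and $y$ now defines commuting Hermitian pencils on the $n$-dimensional Hilbert space $H^0(L)$, with spectral curve $C$. The unit vectors on $D_0$ and $D_\infty$ give two orthonormal bases. We identify the first with the eigenvectors of $A$, and let $Q$ send the second to the eigenvectors of $\Lambda$. The two constructions are mutually inverse.

Write $L=L_0(\mathcal R_+)$. Then $h$ becomes a positive trivialization of $L_0\otimes L_0^\dagger$, and so gives a metric on $L_0$ along $\partial C^+$. By the solution of the Dirichlet problem, this metric has a unique flat extension to $C^+$. In the other direction, a flat unitary bundle on $C^+$ is glued to the dual of its mirror image by matching flat unit sections near the boundary. These operations are inverse by Schwarz reflection. We have obtained a bijection $\mathcal S(C)\to\mathbb T(C)$. Each step is continuous in $Q$, and $\mathcal S(C)$ is compact, so it is a homeomorphism.

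Now let $A$ and $\Lambda$ be real and $C$ invariant. The map $u(t)\mapsto\overline{u(-\bar t)}$ identifies the data of $\bar Q$ with the conjugate of the pullback by $\rho$ of the data of $Q$. Since $\rho$ preserves $\mathcal R_+$, the real matrices $Q$ correspond to the stated subgroup. Its Lie algebra is the $(-1)$-eigenspace of $\rho^*$ on $H^1(C^+,D;\mathbb R)$.

The fixed set of $\rho$ consists of circles and of arcs whose ends are the $r$ points of $D$ that represent real eigenvalues. The Lefschetz formula for the pair $(C^+,D)$ gives $-\operatorname{tr}\rho^*=r/2-r$. The eigenspace therefore has dimension $(n+b-r/2)/2$. ∎

**Theorem 4.1** *Suppose $A$ and $\Lambda$ are normal with generic spectra. Then the solution of Problem A is as follows.*

1. *There are finitely many admissible curves, and all are smooth. The stationary set is the disjoint union of the sets $\mathcal S(C)$, none of which is empty.*

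2. *In the complex case $\mathcal S(C)$ is a torus of dimension $n+b(C)$. In the real case it is a finite union of tori of dimension $\frac12(n+b(C))-\frac r4$.*

3. *Each $\mathcal S(C)$ is a submanifold whose tangent space is the null space of the Hessian. That is, $F$ is a Morse-Bott function.*

4. *The matrix $X$ commutes with $A$ if and only if $C$ is a union of lines, or equivalently $b(C)=0$.*

5. *Every trajectory of the descent flow $\dot Q=-Q\Gamma$ converges exponentially to a point of one of these tori.*

(pf): Let $c\notin\Sigma_1$ and let $Q$ be stationary. If $K\in\mathfrak g$ and $\mathcal HK=0$, then $\nu_K$ is an invariant section of $N(-D)$. By Lemmas 3.1 and 2.3, the null space of the Hessian is $\mathcal K\cap\mathfrak g$. Call its dimension $d$.

By the implicit function theorem, the stationary set near $Q$ is contained in a manifold of dimension $d$. By Lemma 2.2, composing $d$ hidden flows produces a manifold of dimension $d$ through $Q$ inside $\mathcal S(C)$. These sets must coincide near $Q$, which proves assertion 3. It also shows that each $\mathcal S(C)$ is open in the compact stationary set. Lemma 4.1 now gives assertions 1 and 2.

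If $X$ commutes with $A$, the joint eigenvalues are linear in $t$. Conversely, a union of lines matches the two spectra. The unitary matrices that match the eigenvectors accordingly form an $n$-torus, which must be all of $\mathbb T(C)$. Together with (6), this proves assertion 4.

Finally, assertion 3 gives $\|\Gamma\|^2\ge\text{const}\cdot|F-F(Q)|$ near each stationary $Q$. This is the Łojasiewicz inequality with exponent $1/2$, which implies assertion 5. ∎

**Remark** In the example of [5], the spectra are $\{-4,1\pm2i\}$ and $\{15,-3\pm12i\}$. If $\gamma$ is the cosine of the angle between the suitably oriented real eigenvectors of $A$ and $X$, then

$$\|X-A\|^2=180\gamma^2-96\gamma+509.$$

The commuting points $\gamma=\pm1$ belong to two triples of lines. The other stationary $X$ form the circle $\gamma=4/15$, which belongs to the twisted cubic through the six points (5). The value there is exactly $496.2$, the figure found numerically in [5] at two different limit points.

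## 5 Application I — Dimension of the Tori

The function $F$ is unchanged when $Q$ is multiplied on the right by an element of $G$ commuting with $A$, or on the left by one commuting with $\Lambda$. These symmetries have at most $2n$ parameters. The stationary tori can be much larger.

Let $d_1,d_2,\ldots=0,1,1,2,2,2,\ldots$ be the degrees of the monomials in two variables, and put

$$\beta(n):=d_1+\cdots+d_n=\tfrac{2\sqrt2}{3}n^{3/2}+O(n).$$

For $n=\binom m2$ we have $\beta(n)=2\binom m3$.

**Theorem 5.1** *For generic spectra the following hold.*

1. *Every admissible curve has $b(C)\le\beta(n)$.*

2. *Let $n=\binom m2$, with $m$ even in the real case. Then some admissible curve has $b(C)=\beta(n)$ for a nonempty open set of spectra.*

3. *The largest dimension of a stationary torus is $\frac{\sqrt2}{3}n^{3/2}+O(n)$ in the real case and $\frac{2\sqrt2}{3}n^{3/2}+O(n)$ in the complex case.*

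*In the real case of assertions 2 and 3, the numbers of real eigenvalues may be chosen freely.*

(pf): Since $H^1(N(-1))=0$, the complex deformations of $C$ are unobstructed and move its section by $t=0$ arbitrarily. They do not change $b$. We may thus assume that the first $n$ monomials in $x,y$ are independent on that section. They define an injection

$$\textstyle\bigoplus_{i\le n}\mathcal O(-d_i)\to\pi_*\mathcal O_C \tag{11}$$

of bundles of rank $n$. By (6) the target has degree $-b$. This proves assertion 1.

For assertion 2, let $J(x,y)$ be the $(m-1)\times m$ matrix with $x$ on the diagonal and $-y$ just above it. For a constant matrix $M$, the suitably signed maximal minors $f_0,\dots,f_{m-1}$ of $J-M$ have leading forms $x^iy^{m-1-i}$ and satisfy

$$xf_i-yf_{i+1}=\textstyle\sum_jM_{ij}f_j. \tag{12}$$

By Buchberger's criterion they form a Gröbner basis. The quotient ring has as a basis the $n$ monomials of degree at most $m-2$. Hence the maximal minors of $J-sM_0-tM_1$ define a curve $C(M_0,M_1)$ of degree $n$ for which (11) is an isomorphism. This curve misses the line $s=t=0$, and it is reduced if one fiber is. When it is smooth, $b=\beta(n)$.

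Let $S$ be a set of $n$ points on which these monomials are independent. Interpolation gives unique polynomials $f_i$ with the above leading forms that vanish on $S$. Then (12) determines a matrix $M(S)$, continuous in $S$. The vector of minors of $J-M(S)$ is proportional to $(f_i)$. Both vectors have coprime entries and the same leading forms, so they are equal. Thus any two such sets are the fibers at $0$ and $\infty$ of exactly one curve $C(M_0,M_1)$.

Complex conjugation and $\iota$ preserve this class of curves. By uniqueness, the curve is real or invariant whenever its two fibers are. Among real curves of the class, having $n$ distinct real points in every real fiber is an open condition. So it suffices to exhibit one invariant curve with that property.

Take distinct odd integers $a_1,\dots,a_m$, symmetric about zero in the real case, and put

$$\ell_i:=x+a_iy+a_i^2s+a_i^3t.$$

Consider the points at which the system

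$$\textstyle\sum_ia_iw_i=0,\qquad \ell_iw_i=s\sum_jw_j\quad(1\le i\le m) \tag{13}$$

has a solution $w\ne0$. This locus is invariant. It is the set where an $m\times(m-1)$ matrix of linear forms drops rank. For $s=t=0$ and $(x,y)\ne0$ there is no solution. By Kronecker's theorem [9], an $(m-1)\times m$ pencil that has full rank everywhere is equivalent to $J$. So the locus is some $C(M_0,M_1)$.

For $s=0$, $t=1$, no three of the lines $\ell_i=0$ are concurrent, because a sum of three odd integers is not zero. Their $n$ intersection points solve (13).

For $s=1$ and real $t$, no four of the lines are concurrent, by the Vandermonde determinant. Let there be $n_2$ double and $n_3$ triple points, so that $n_2+3n_3=n$. Each triple point solves (13) with $\sum w_j=0$. Each critical point of

$$\textstyle\sum_i\log|\ell_i|-x$$

solves it with $w_i=1/\ell_i$. As in [16], this function has a maximum in every region of the line arrangement on which $x$ is bounded below. Counting these regions by their leftmost vertices gives $n_2+2n_3$. We have found $n$ distinct real points in every real fiber, which proves assertion 2.

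For general $n$, take the largest even $m$ with $\binom m2\le n$. Add $O(\sqrt n)$ lines joining further eigenvalues, chosen real in the real case. This gives an open set of spectra with an admissible curve for which $b=\beta(n)-O(n)$. Assertion 3 follows from Theorem 4.1. ∎

**Remark** For $m=4$ we obtain real $6\times6$ matrices, each with two real eigenvalues and two conjugate pairs. Here $b=8$ and $r=4$. The tori have dimension six, while the evident symmetries have only four parameters.

## 6 Application II — Counting the Tori in the Complex Case

In this section $G=U(n)$. Let $C$ be a smooth spectral curve. As $t$ decreases from $+\infty$ to $-\infty$, the eigenvalues of

$$(A+itX)/(1+it)$$

remain distinct and return to their initial set. They trace a braid $B_C$, defined up to conjugacy. Let $k=k(C)$ be its exponent sum, with counterclockwise half twists counted positively. By the argument principle, $k$ is the number of zeros in $\operatorname{Re}\tau>0$ of the discriminant of the characteristic polynomial of $A+\tau X$.

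For generic spectra, the number of negative eigenvalues of the Hessian is constant on $\mathcal S(C)$. We denote it by $\operatorname{ind}C$.

**Theorem 6.1** *In the complex case with generic spectra, $k(C)-b(C)\le\operatorname{ind}C\le k(C)$.*

(pf): We use Lyapunov's inertia argument. For small $\epsilon>0$, consider the operators $\mathbf a:=[A,\cdot]+\epsilon$ and $\mathbf x:=[X,\cdot]+\epsilon$ on $\mathbb C^{n\times n}$. By Lemma 2.1, $\mathbf a+it\mathbf x$ is normal for real $t$. Hence

$$2\mathcal H_\epsilon:=\mathbf a^*\mathbf x+\mathbf a\mathbf x^*=\mathbf x^*\mathbf a+\mathbf x\mathbf a^*,$$

and $\mathcal H_\epsilon\to\mathcal H$ as $\epsilon\to0$. With $\mathbf s:=\mathbf x^{-1}\mathbf a$, the normality of $\mathbf a$ and $\mathbf x$ gives

$$2(\mathcal H_\epsilon\mathbf s+\mathbf s^*\mathcal H_\epsilon)=(\mathbf a^*+\mathbf x^*\mathbf s)^*(\mathbf a^*+\mathbf x^*\mathbf s)\ge0. \tag{14}$$

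If $\alpha_j(\tau)$ are the eigenvalues of $A+\tau X$, then

$$\det(\mathbf a+\tau\mathbf x)=\epsilon^n(1+\tau)^n\prod_{j\ne l}\big(\alpha_j-\alpha_l+\epsilon(1+\tau)\big).$$

For small $\epsilon$, therefore, $\mathbf s$ has $n^2-k$ eigenvalues in the right half plane. On the corresponding invariant subspace the solutions of $\dot w=-\mathbf sw$ tend to zero, and by (14) the quantity $\langle\mathcal H_\epsilon w,w\rangle$ does not increase along them. So $\mathcal H_\epsilon\ge0$ on this subspace. Letting $\epsilon\to0$ gives $\operatorname{ind}C\le k$.

The same argument for $-X$ shows that $\mathcal H$ has at most $n^2-n-k$ positive eigenvalues. Its nullity is $n+b$, and the lower bound follows. ∎

The Hecke algebra is the group algebra over $\mathbb Z[z]$ of the braid group, with standard generators $T_i$, modulo the relations $T_i-T_i^{-1}=z$. For $\sigma\in S_n$, let $T_\sigma$ be the positive braid with permutation $\sigma$ in which two strands cross at most once. A *trace* is a linear functional $\vartheta$ with $\vartheta(BB')=\vartheta(B'B)$.

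**Theorem 6.2** *In the complex case with generic spectra, every trace $\vartheta$ satisfies*

$$\sum_C(-1)^{\operatorname{ind}C}(-z)^{b(C)}\,\vartheta(B_C)=\sum_{\sigma\in S_n}\vartheta(T_\sigma T_{\sigma^{-1}}), \tag{15}$$

*where $C$ runs over the admissible curves. In particular,*

$$\sum_C(-1)^{\operatorname{ind}C}q^{k(C)-b(C)}(1-q^2)^{b(C)}=\prod_{j=1}^n\big(1+q^2+\cdots+q^{2j-2}\big). \tag{16}$$

(pf): Formula (16) is the specialization $T_i\mapsto q$, $z=q-q^{-1}$. To prove (15), we show that its left side does not depend on $c$, and then evaluate it.

Let $\mathcal P':=\mathcal P\setminus\Sigma_2$, a connected open set. Let $\mathcal M$ be the set of stationary pairs $(c,Q)$ over $\mathcal P'$, and let $\mathcal B$ be the set of the corresponding pairs $(c,C)$, with coordinates $(c,\Phi)$. Both are proper over $\mathcal P'$. We give a pair with $C$ smooth the weight $w:=(-z)^b\vartheta(B_C)$.

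Fix $(c_0,Q_0)\in\mathcal M$, with curve $C_0$. From now on $\mathcal K$ and $\mathcal Z$ denote the skew-Hermitian parts of these spaces. Let $d\Gamma$ be the derivative with respect to $c$ and $Q$ together. By (3), (4) and (7), a matrix $K\in\mathfrak g$ is orthogonal to its range exactly when $\mathcal HK=0$ and $\nu_K$ vanishes twice on $D$. By Lemmas 3.2 and 2.3, this means $K\in\mathcal K\oplus\mathcal Z$. Thus $\ker d\Gamma$ has dimension $4n+\dim(\mathcal K\oplus\mathcal Z)$. Since $\nu|_D$ records the variation of $c$, and $h^0(N)=4n$, we obtain an isomorphism

$$\nu:\ \ker d\Gamma/(\mathcal K\oplus\mathcal Z)\longrightarrow\{\text{real sections of }N\}. \tag{17}$$

Choose a complement $W$ of $\mathcal K\oplus\mathcal Z$ in $\mathfrak g$. Consider the slice of points $(c,Q_0e^K)$ near $(c_0,Q_0)$ with $K\in W\oplus\mathcal Z$. In it, the equation

$$g:=\langle\Gamma,\cdot\rangle|_W=0$$

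defines a manifold $\mathcal N$ of dimension $4n+\dim\mathcal Z$. The hidden flows identify $\mathcal M$ locally with the product of $\mathcal M\cap\mathcal N$ and a ball of dimension $\dim\mathcal K$.

In both cases below, $\mathcal N$ meets $\{c_0\}\times\mathcal S(C_0)$ only at $(c_0,Q_0)$. The orbits of the hidden flows are therefore open in $\mathcal S(C_0)$. This set is connected by Lemma 4.1, so it is a single orbit. By compactness, any pair near $(c_0,C_0)$ has a representative near $\mathcal S(C_0)$, and the flows carry it into the slice. Thus $\mathcal M\cap\mathcal N$ represents a full neighborhood in $\mathcal B$.

**Case 1** ($C_0$ is smooth.)

The hidden directions and $W$ span $\mathfrak g$, so $\Gamma=0$ on $\mathcal N$. By (17), $\Phi$ embeds $\mathcal N$. The smooth pairs therefore form a manifold of dimension $4n$. On it the dimension $n+b$ of the tori and the braid are locally constant, and hence so is $w$.

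We orient this manifold as the level set of $g$, using a fixed orientation of $\mathcal P$, any orientation of $W$, and the dual orientation of $W^*$. The result does not depend on $W$, because $d\Gamma$ vanishes on $\mathcal K$ and takes values in $\mathcal K^\perp$. It does not depend on $Q_0$, because $\mathcal S(C_0)$ is connected. Over a generic $c$, the projection to $\mathcal P$ is a local diffeomorphism. Its sign is that of the determinant of the Hessian on $W$, namely $(-1)^{\operatorname{ind}C}$.

**Case 2** ($C_0$ is nodal.)

Rotate the $(x,y)$-plane so that the node gives an eigenvalue of $P(t_0)$ of multiplicity exactly two, and so that the constant $\delta:=\Delta x'(t_0)$ is nonzero. For nearby $(c,Q,t)$, choose smoothly an orthonormal basis $v_1,v_2$ of the corresponding spectral subspace of $P(t)$ that diagonalizes the compression of $P_1$. At the base point these are the vectors of Section 2.

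Write $P_{jl}=v_j^*P(t)v_l$, and similarly for $R$. At the base point $P$ and $R$ are scalar on this subspace, so the motion of the $v_j$ does not affect first derivatives of these entries. In particular, the equation $P_{11}=P_{22}$ has a unique smooth solution $t=t_*(c,Q)$ near $t_0$. The squared gap between the two eigenvalues of $P(t)$ has derivative

$$2(v_1^*P_1v_1-v_2^*P_1v_2)(P_{11}-P_{22}).$$

The gap is therefore least at $t_*$, where it equals $2|P_{12}|$. Evaluating at $t_*$, define

$$\zeta:=\frac{P_{12}}{t_0\delta},\qquad \varepsilon:=-\frac{2t_0\delta}{t_*}(R_{11}-R_{22}),\qquad Z(\omega):=\omega v_1v_2^*-\bar\omega v_2v_1^*.$$

The $(1,2)$ entry of (3) gives the exact relation

$$\langle\Gamma,Z(\omega)\rangle=\varepsilon\operatorname{Re}(\bar\omega\zeta). \tag{18}$$

At the base point, $d\zeta(Z(\omega))=\omega$. On $\ker d\Gamma$ we have

$$d\varepsilon=2(\Delta y'\Delta\dot x-\Delta x'\Delta\dot y),$$

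which depends only on $\nu$. Since $H^1(N(-1))=0$, the values of $\nu$ on one fiber can be prescribed, and (17) shows that $d\varepsilon\ne0$. Hence $\mathcal N$ has coordinates $(\Phi',\varepsilon,\zeta)$, where $\Phi'$ consists of $4n-1$ entries of $\Phi$. The hidden directions, $W$ and the $Z(\omega)$ span $\mathfrak g$. By (18),

$$\mathcal M\cap\mathcal N=\{\varepsilon\zeta=0\}.$$

On this set the curve determines $\Phi'$. It determines $|\zeta|$ through the least gap. When $\zeta=0$, it determines $\varepsilon$ through the difference of the $y$-coordinates at $t_*$. By Lemma 3.2 the curve is smooth unless $\varepsilon=\zeta=0$.

On the part $\varepsilon=0$, $\zeta\ne0$, which has dimension $4n+1$, the map $\Phi$ has rank $4n$ by Case 1. Its fibers are closed curves contained in the circles on which $\Phi'$ and $|\zeta|$ are constant, so they are these circles. Consequently $\mathcal B$ is locally the union of three half spaces with a common boundary:

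$$\mathcal B_\pm=\{\zeta=0,\ \pm\varepsilon\ge0\},\qquad \mathcal B_0=\{\varepsilon=0,\ \zeta\ge0\}.$$

In their interiors, the tori have dimension $\dim\mathcal K$ on $\mathcal B_\pm$ and $\dim\mathcal K+1$ on $\mathcal B_0$. Thus $b$ is larger by one on $\mathcal B_0$.

On $\mathcal B_\pm$, two eigenvalues of $A+itX$ have equal real parts at $t_*$. As $t$ increases, they pass each other counterclockwise exactly when $-\Delta y\,\Delta x'>0$, that is, when $\varepsilon>0$. On $\mathcal B_0$ their real parts do not meet. Since $t$ decreases along the braid, the braids on $\mathcal B_+,\mathcal B_-,\mathcal B_0$ have the forms $BT_i^{-1}$, $BT_i$, $B$. The Hecke relation gives

$$w_+=w_-+w_0. \tag{19}$$

We next compare orientations. On $\mathcal B_\pm$, a complement to the tangent space of the torus is $W\oplus Z(\mathbb C)$. By (18) the orienting equations are $(g,\varepsilon\operatorname{Re}\zeta,\varepsilon\operatorname{Im}\zeta)$. The two factors $\varepsilon$ cancel in the sign, and $d\operatorname{Im}\zeta(Z(i))=1$ at the base point. The orientation is thus the one given by $(g,\operatorname{Re}\zeta)$ within the hypersurface $\operatorname{Im}\zeta=0$ of the slice, with coordinates $c$, $W$, $Z(1)$.

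On $\mathcal B_0$, the tangent space of the torus tends to $\mathcal K\oplus\mathbb RZ(i)$ at the base point. So $W\oplus\mathbb RZ(1)$ is a complement, and the same hypersurface serves as a slice. The equations are $(g,\varepsilon\operatorname{Re}\zeta)$. They give the same orientation as $(g,\varepsilon)$, since $\operatorname{Re}\zeta>0$.

It follows that $\mathcal B_+\cup\mathcal B_-$ is coherently oriented. So is $\mathcal B_+\cup\mathcal B_0$, as the boundary of the quadrant $\varepsilon\ge0$, $\operatorname{Re}\zeta\ge0$. This completes Case 2.

Now join two generic parameters by a path in $\mathcal P'$ that is transverse to the projections of the manifolds of smooth pairs and of nodal pairs. The part of $\mathcal B$ over the path is a compact oriented graph. Its interior vertices are the nodal pairs. At each of them the edge from $\mathcal B_+$ enters exactly when the other two leave. By (19), the weight entering a vertex equals the weight leaving it. The signed sums of weights at the two ends of the path are therefore equal, and these sums are the left side of (15).

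To evaluate the sum, let $A$ and $\Lambda$ be Hermitian. Then $\Gamma=[A,X]$. As a function of $X$, $F$ has $n!$ stationary points, all nondegenerate and of even index. For nearby generic spectra, the stationary $X$ are therefore just the $n!$ commuting ones, with $b=0$ and with the same indices and braids.

For the Hermitian matching $\sigma$, the strands are

$$\tfrac12(\mu_j+\lambda_{\sigma(j)})+\tfrac12e^{i\varphi}(\mu_j-\lambda_{\sigma(j)}),\qquad 0\le\varphi\le2\pi.$$

Each inverted pair crosses once, positively, in each half of the circle, and no other pair crosses. With both spectra numbered increasingly, the braid is conjugate to $T_\sigma T_{\sigma^{-1}}$. This proves (15). ∎

**Remark** The commuting points contribute $\sum_\sigma q^{2e(\sigma)}$ to (16), where $e(\sigma)$ is the number of pairs $j<l$ with $\operatorname{Re}\big(\overline{(\mu_j-\mu_l)}(\lambda_{\sigma(j)}-\lambda_{\sigma(l)})\big)<0$. Whenever this sum differs from the right side, noncommuting stationary points must exist. For instance, let $n=3$ and let both spectra be generic and close to the cube roots of unity. The commuting points give $1+3q^2+2q^6$, which leaves $-q^2(1-q^2)^2$. The only other possible curve is the twisted cubic through the six points, with $b=2$. It must therefore be admissible, with $k=4$ and odd index, and Theorem 6.1 shows that its index is $3$.
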